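# A Converse Passivity Theorem for Nonlinear Consensus on Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which edge controllers bring every group of passive single-input single-output agents to output agreement over a digraph, when only relative outputs are measured. We give a complete answer for memoryless controllers that are continuous, sign-preserving and of polynomial growth. The digraph must be strongly connected and, after a positive rescaling of the inputs, the protocol must be an undirected coupling plus a linear skew-symmetric term. This condition is sufficient, and it is necessary even if all agents are linear. In particular, on a strongly connected digraph, balanced or not, an arbitrarily weak nonlinearity on a single one-way edge sustains a periodic disagreement among suitably chosen mass–spring–damper agents. Using nonlinear agents, we then show that the same structure is necessary on strongly connected digraphs for passive dynamic controllers with fading memory, possibly with integral action. An exact example on the directed triangle illustrates the results.

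## 1. Introduction

Passivity lets one design a multi-agent system without a model of the agents. If the couplings are chosen well, any passive agents can be attached to the nodes and their outputs will agree. Two such designs are classical. On connected undirected graphs, the edge controllers may be nonlinear (Chopra and Spong, 2006; Arcak, 2007). This is the setting of the network optimization theory of Bürger et al. (2014). On digraphs, linear gains work if the graph is connected and balanced (Chopra and Spong, 2006), or merely strongly connected (Chopra, 2012).

The remaining case is nonlinear coupling on digraphs. Yue and Zelazo (2025a) observed that the feedback path of the linear protocol is passive on balanced digraphs, and proposed these graphs as the first step towards a nonlinear theory. Their main result stabilizes the outputs at zero when the passivity indices of the agents and controllers are large enough. A sequel treats integrator-like agents and leaves open the search for a necessary and sufficient condition (Yue and Zelazo, 2025b). Other recent criteria are also sufficient ones. They concern linear couplings (Li et al., 2019), linear or linearized networks (Wang et al., 2024; Kastendiek et al., 2026), or undirected graphs (Su et al., 2026).

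This paper determines what is possible when passivity is all that is known about the agents. Our contributions are the following.

1. For continuous, sign-preserving memoryless controllers of polynomial growth, we characterize the protocols that bring all passive agents to agreement (Theorem 1). The digraph must be strongly connected, and the controllers on the two directions of each link must cancel, with positive node weights, up to a linear circulation. Every one-way edge is therefore linear.
2. We prove that *linear* agents already force this structure. If it fails on a strongly connected digraph, then some finite-dimensional, exponentially stable, output strictly passive linear agents have a periodic solution that does not reach agreement.
3. For passive dynamic controllers with fading memory, possibly with integral action, we show that the same structure is necessary on strongly connected digraphs (Theorem 2). Here the counterexamples use nonlinear agents. Among passive controllers with fading memory, only a constant gain works on every directed cycle (Corollary 3).

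When all edges carry the same memoryless controller from the class in item 1, the two classical designs are the only ones (Corollary 1).

Sufficiency follows from the usual sum of storage functions, so the contribution lies in the converse. The converse passivity theorems of Colgate and Hogan (1988) and Khong and van der Schaft (2017) test a system against an unstructured passive environment, whereas our agents cannot exchange energy except through the network. For structured uncertainty, Megretski and Treil (1993) and Shamma (1994) proved the necessity of scalings by concatenating signals, and Section 5 adapts their argument. That argument does not produce linear time-invariant agents, which must absorb power at each frequency separately.

For linear agents we combine two older ideas. One is the resonant pair of harmonics behind the counterexamples to Aizerman's conjecture of Fitts (1966) and Willems (1971). The other is the Gaussian smoothing used in random-input describing functions (Gelb and Vander Velde, 1968). We superpose many weak resonant pairs, so that each pair sees a nonlinearity smoothed by all the others. A fixed-point theorem then yields an exact periodic solution.

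Section 2 fixes the model. Section 3 characterizes passivity of the feedback path, and Section 4 proves the main theorem. Section 5 treats dynamic controllers. Sections 6 and 7 contain an example and concluding remarks.

*Notations.* The all-ones vector is $\mathbb 1$, the agreement space is $S=\operatorname{span}(\mathbb 1)$, and $p>0$ is meant entrywise. The imaginary unit is $\mathrm i$, and $\mathbb E$ denotes expectation. For a $2\pi$-periodic signal, $\hat v(k)=\frac1{2\pi}\int_0^{2\pi}v(t)e^{-\mathrm ikt}dt$. A digraph $\mathcal G=(\mathcal V,\mathcal E)$ has $n\ge2$ nodes and no loops. An edge $(i,j)$ is *one-way* if $(j,i)\notin\mathcal E$. The letters $c$ and $C$ in estimates denote positive constants that may change from line to line.

## 2. Preliminaries

### 2.1. Network systems and passivity

The agents are single-input single-output systems
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i), \tag{1}$$
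with $f_i$ and $h_i$ continuously differentiable. They may differ from node to node.

**Definition 1.** The agent $\Sigma_i$ is *passive* if there is a continuously differentiable $V_i\ge0$ with compact sublevel sets such that $\dot V_i\le u_iy_i$. It is *lossless* if equality holds, and *output strictly passive* if $\dot V_i\le u_iy_i-\varepsilon_iy_i^2$ for some $\varepsilon_i>0$.

We use the directed interconnection of Yue and Zelazo (2025a). The controller on the edge $(i,j)$ reads $\zeta_{ij}=y_i-y_j$ and acts on agent $i$ only. Until Section 5 the controllers are memoryless, so
$$u=U(y),\qquad U_i(y)=-\sum_{j\ne i}\psi_{ij}(y_i-y_j), \tag{2}$$
where $\psi_{ij}=0$ for $(i,j)\notin\mathcal E$.

**Assumption 1.** For each $(i,j)\in\mathcal E$, the function $\psi_{ij}$ is continuous, is not identically zero, has at most polynomial growth, and satisfies $s\psi_{ij}(s)\ge0$ for all $s$.

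The controller is *sign-preserving* if $s\psi_{ij}(s)>0$ for $s\ne0$. Under Assumption 1,
$$U(y+s\mathbb 1)=U(y)\quad(s\in\mathbb R),\qquad U(0)=0. \tag{3}$$
A maximal solution *reaches agreement* if it exists for all $t\ge0$ and $\operatorname{Proj}_{S^\perp}y(t)\to0$.

### 2.2. Analytical tools

We use Barbalat's lemma, the Lindeberg central limit theorem, and the following facts.

- The out-Laplacian of a strongly connected digraph with positive weights has a one-dimensional left kernel, spanned by a positive vector (Bullo, 2020).
- A continuous map of a nonempty closed convex subset of a Banach space into a compact subset of itself has a fixed point (Schauder's theorem).
- Let $\phi$ be real and smooth with $|\phi^{(q)}|\ge c$ on an interval $I$, where either $q\ge2$, or $q=1$ and $\phi'$ is monotone. Then $|\int_Ie^{\mathrm i\lambda\phi}|\le C_q(c\lambda)^{-1/q}$ for $\lambda>0$ (van der Corput's lemma; Stein, 1993, Ch. VIII).

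**Lemma 1.** *Let $\mathcal K$ be a compact set of nonconstant real trigonometric polynomials of degree at most $r$. There is $c>0$ such that*
$$\Big|\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\lambda\phi(\theta)}d\theta\Big|\le(1+\lambda^2)^{-c}\qquad(\phi\in\mathcal K,\ \lambda\ge0).$$

*Proof.* The square of the left side is the mean of $\cos\big(\lambda(\phi(\theta)-\phi(\theta'))\big)$ over $\theta,\theta'$. By compactness, it is at most $1-c\lambda^2$ for small $\lambda$, and it stays away from $1$ when $\lambda$ ranges over a compact subset of $(0,\infty)$.

The derivative $\phi'$ has at most $2r$ zeros per period, counted with multiplicity. So at each point one of $\phi',\dots,\phi^{(2r+1)}$ is nonzero. By compactness, a period splits into a bounded number of intervals, on each of which $\phi'$ is monotone and one of these derivatives is uniformly bounded away from zero. Van der Corput's lemma bounds the integral by $C\lambda^{-1/(2r+1)}$ for $\lambda\ge1$. The three ranges together give the claim. ∎

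## 3. Passivity of the nonlinear feedback path

A positive multiple of a storage function is as useful as the function itself. We therefore allow positive node weights when asking whether the feedback path is passive.

**Definition 2.** The protocol (2) is *quasi-reciprocal* with weights $p>0$ if there is a skew-symmetric matrix $K=(k_{ij})$ with $K\mathbb 1=0$ such that
$$p_i\psi_{ij}(s)+p_j\psi_{ji}(-s)=k_{ij}s\qquad(i\ne j,\ s\in\mathbb R). \tag{4}$$

The conditions on $K$ say that it is a circulation. On a one-way edge, (4) forces $\psi_{ij}$ to be linear. To interpret the definition, put $\sigma_{ij}(s)=\frac12\big(p_i\psi_{ij}(s)-p_j\psi_{ji}(-s)\big)$. Then $\sigma_{ji}(-s)=-\sigma_{ij}(s)$ and
$$p_iU_i(y)=-\sum_{j\ne i}\sigma_{ij}(y_i-y_j)+\tfrac12(Ky)_i. \tag{5}$$
This is an undirected coupling plus a linear skew-symmetric term.

The next lemma is stated on a vector space so that it also applies to dynamic controllers.

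**Lemma 2.** *Let $X$ be a real vector space, let $\Pi_{ij}:X\to X$ satisfy $\Pi_{ij}(0)=0$, and let $p\in\mathbb R^n$. Suppose that $\sum_{i\ne j}p_i\Pi_{ij}(y_i-y_j)=0$ for all $y\in X^n$. Then the maps $K_{ij}(s)=p_i\Pi_{ij}(s)+p_j\Pi_{ji}(-s)$ are additive, $K_{ji}=-K_{ij}$, and $\sum_{j\ne i}K_{ij}=0$.*

*Proof.* Fix $i\ne j$. Let $H(s,t)$ be the sum in the hypothesis when $y_i=s$, $y_j=-t$ and all other entries vanish. In $H(s,t)-H(s,0)-H(0,t)$, only the terms involving both $i$ and $j$ survive. Hence $K_{ij}(s+t)=K_{ij}(s)+K_{ij}(t)$. It follows that $K_{ji}(s)=K_{ij}(-s)=-K_{ij}(s)$. Finally, $\sum_{j\ne i}K_{ij}(s)=H(s,0)=0$. ∎

**Proposition 1.** *Let Assumption 1 hold and let $p>0$. The following are equivalent:*

*a) $\sum_ip_iy_iU_i(y)\le0$ for all $y$;*

*b) $p^\top U(y)=0$ for all $y$;*

*c) the protocol is quasi-reciprocal with weights $p$.*

*When they hold,*
$$\sum_ip_iy_iU_i(y)=-\tfrac12\sum_{(i,j)\in\mathcal E}p_i\,\zeta_{ij}\psi_{ij}(\zeta_{ij}). \tag{6}$$

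*Proof.* Replacing $y$ by $y+s\mathbb 1$ adds $s\,p^\top U(y)$ to the sum in a). Since $s$ is arbitrary, a) implies b). Lemma 2 shows that b) implies c), because continuous additive functions are linear. Under c), multiply (5) by $y_i$ and sum. As $y^\top Ky=0$, the result is $-\sum_{i<j}\zeta_{ij}\sigma_{ij}(\zeta_{ij})$. This is (6), which implies a). ∎

Thus a nonlinear one-way edge destroys passivity of the feedback path for every choice of weights. By itself, this only shows that one method of proof fails.

**Problem 1.** For which protocols (2) does every solution reach agreement, whatever passive agents are placed at the nodes? Does the answer change if the agents are known to be linear?

## 4. Output agreement of passive agents over digraphs

We first find a waveform that delivers power to every agent at every frequency it contains. We then build linear agents that sustain it.

**Definition 3.** An $\mathbb R^n$-valued trigonometric polynomial $y$ is *self-sustaining* for $U$ if there is a nonempty finite set $\Lambda$ of positive integers such that $\hat y(k)=0$ for $k\notin\pm\Lambda$, and $u=U(y)$ satisfies
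$$\operatorname{Re}\big(\overline{\hat y_i(k)}\,\hat u_i(k)\big)>0\qquad(i\in\mathcal V,\ k\in\Lambda). \tag{7}$$

### 4.1. Existence of a self-sustaining waveform

For an integer $r\ge2$, let
$$f(\theta)=2\cos\theta-2\sin r\theta=e^{\mathrm i\theta}+e^{-\mathrm i\theta}+\mathrm ie^{\mathrm ir\theta}-\mathrm ie^{-\mathrm ir\theta}. \tag{8}$$
The power $f^r$ is the first one that shifts the phases of the two harmonics of $f$.

**Lemma 3.** *Let $k\in\{1,r\}$. The ratio $\widehat{f^q}(k)/\hat f(k)$ is real for $0\le q<r$. For $q=r$ its imaginary part is $\gamma_k$, where $\gamma_1=r$ and $\gamma_r=-1$.*

*Proof.* Each product in the expansion of $f^q$ has the form $\mathrm i^\beta e^{\mathrm i(\alpha+r\beta)\theta}$ with $|\alpha|+|\beta|\le q\le r$. Here $\alpha$ and $\beta$ are the signed numbers of factors of frequency $1$ and $r$.

Frequency $1$ requires $(\alpha,\beta)=(1,0)$ or $(1-r,1)$. The second case occurs only for $q=r$, and then in exactly $r$ products. Frequency $r$ requires $(\alpha,\beta)=(0,1)$ or $(r,0)$. The second case occurs only for $q=r$, and then in exactly one product. Divide by $\hat f(1)=1$ and $\hat f(r)=\mathrm i$. ∎

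Let $g$ be the real trigonometric polynomial with frequencies $\pm1,\pm r$ and $\hat g(k)=\mathrm i\gamma_k\hat f(k)$ for $k\in\{1,r\}$. Given an orthonormal basis $a_1,\dots,a_n$ of $\mathbb R^n$, vectors $v_1,\dots,v_n\in\mathbb R^n$ and an integer $M$, set $\delta=M^{-1/2}$ and
$$w_b(\theta)=\delta\,a_bf(\theta)+\delta^rv_bg(\theta),\qquad Y=\sum_{b=1}^n\sum_{m=1}^Mw_b(\theta_{bm}). \tag{9}$$
We regard the phases $\theta_{bm}$ as independent and uniform on $[0,2\pi]$. Since $f^2$ has mean $4$, the natural limit of $Y$ is a Gaussian vector $Z\sim N(0,4I_n)$. Define
$$\bar U(z)=\mathbb E\,U(z+Z).$$

**Lemma 4.** *Let $U:\mathbb R^n\to\mathbb R^n$ be continuous with polynomial growth. Let $X_M$ be the sum $Y$ with one term omitted. Then $U_M(z)=\mathbb E\,U(z+X_M)$ is of class $C^{r+2}$ for large $M$, and $U_M\to\bar U$ in $C^{r+1}$ on the unit ball.*

*Proof.* The terms of $X_M$ are independent, centered and bounded by $C\delta$, and the covariance of $X_M$ tends to $4I_n$. So $X_M\to Z$ in distribution, and each moment of $X_M$ is bounded uniformly in $M$. Hence $U_M\to\bar U$ pointwise. By the Arzelà–Ascoli theorem, it remains to bound $U_M$ in $C^{r+2}$.

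The characteristic function $\varphi_M$ of $X_M$ is a product of factors $\chi_b(\xi)=\mathbb E\,e^{\mathrm i\xi^\top w_b}$, each occurring at least $M-1$ times. For every $\xi\neq0$, some $b$ has $|\xi^\top a_b|\ge|\xi|/\sqrt n$. For this $b$ and large $M$, the function $\xi^\top w_b/(\delta|\xi|)$ lies in a fixed compact set of nonconstant trigonometric polynomials. Lemma 1 gives
$$|\chi_b(\xi)|\le(1+|\xi|^2/M)^{-c}.$$

Since each $w_b$ is centered, every derivative of $\chi_b$ of a fixed positive order is bounded by $C\delta^2(1+|\xi|)$. Fix a multi-index $\beta$. In the Leibniz expansion of $\partial^\beta\varphi_M$, at most $CM^j$ terms have exactly $j$ differentiated factors. As $M\delta^2=1$, for large $M$ we obtain
$$|\partial^\beta\varphi_M(\xi)|\le C(1+|\xi|)^{|\beta|}\,(1+|\xi|^2/M)^{-cM/2}.$$
The quantity $(1+t/M)^M$ increases with $M$. So, for any fixed $Q$, the right side is at most $C(1+|\xi|)^{-Q}$ for all large $M$.

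By Fourier inversion, $X_M$ has a density $\rho_M$ with $|x^\beta\partial^\alpha\rho_M(x)|\le C$, for any fixed $\alpha,\beta$ and all large $M$. Differentiating $U_M(z)=\int U(x)\rho_M(x-z)\,dx$ and using the polynomial growth of $U$ gives the required bound. ∎

**Proposition 2.** *Let $U:\mathbb R^n\to\mathbb R^n$ be continuous, have polynomial growth and satisfy (3). Suppose that the left kernel of $J=D\bar U(0)$ is spanned by a vector $p$ with $p^\top\mathbb 1=1$. If $p^\top U\not\equiv0$, then $U$ has a self-sustaining waveform.*

*Proof. Step 1: choice of parameters.* The function $\Delta=p^\top\bar U$ is a convolution with a Gaussian, so it is real analytic. Gaussian convolution is injective on continuous functions of polynomial growth, and $p^\top U$ is nonconstant because $U(0)=0$. Hence $\Delta$ is nonconstant. Since $D\Delta(0)=p^\top J=0$, there is $r\ge2$ for which the homogeneous polynomial
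$$P(a)=\tfrac1{r!}D^r\Delta(0)[a,\dots,a]$$
is not zero. Its zero set has measure zero on the unit sphere. A uniformly random orthonormal basis therefore has $P(a_b)\ne0$ for all $b$ almost surely, and we fix such a basis.

Put $\tau_b=\frac1{r!}D^r\bar U(0)[a_b,\dots,a_b]$. The vector $P(a_b)\mathbb 1-\tau_b$ is orthogonal to $p$, so it lies in the range of $J$. Choose $v_b$ with
$$\tau_b+Jv_b=P(a_b)\mathbb 1, \tag{10}$$
and define $Y$ by (9).

*Step 2: the inputs at each frequency lie in a half-plane.* Fix $b$, $m$ and $k\in\{1,r\}$, and consider
$$\Gamma=\mathbb E\big[U(Y)e^{-\mathrm ik\theta_{bm}}\big]=\frac1{2\pi}\int_0^{2\pi}U_M(w_b(\theta))e^{-\mathrm ik\theta}d\theta\in\mathbb C^n,$$
where $U_M$ omits the term $(b,m)$. By Lemma 4 and Taylor's formula,
$$U_M(w_b)=\sum_{q=0}^r\frac{\delta^qf^q}{q!}D^qU_M(0)[a_b,\dots,a_b]+\delta^rg\,DU_M(0)v_b+O(\delta^{r+1}),$$
uniformly in $\theta$. All derivatives of $U_M$ are real. By Lemma 3, the terms with $q<r$ contribute nothing to $\operatorname{Im}(\Gamma/\hat f(k))$. Lemma 4 and (10) now give
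$$\delta^{-r}\operatorname{Im}\frac{\Gamma}{\hat f(k)}\ \longrightarrow\ \gamma_k(\tau_b+Jv_b)=\gamma_kP(a_b)\mathbb 1\qquad(M\to\infty).$$
The vector $\Gamma$ does not depend on $m$, and $\gamma_kP(a_b)\ne0$. We can therefore fix $M$ so that, for every $(b,m,k)$, the $n$ entries of $\Gamma$ lie in one open half-plane bounded by a line through $0$.

*Step 3: a periodic waveform.* Rename the phases $\theta_1,\dots,\theta_{nM}$. For every continuous function $F$ on the torus,
$$\frac1{2\pi}\int_0^{2\pi}F(Nt,N^2t,\dots,N^{nM}t)\,dt\longrightarrow\mathbb EF$$
as the integer $N\to\infty$. This is immediate for characters and follows in general by uniform approximation.

Let $y^\circ(t)$ be $Y$ evaluated at $\theta_j=N^jt$, let $u=U(y^\circ)$, and let $\Lambda=\{N^j,rN^j:1\le j\le nM\}$. Applying the limit to $F=U(Y)e^{-\mathrm ik\theta_j}$ shows that $\hat u(kN^j)$ tends to the corresponding vector $\Gamma$. So, for a large $N>r$, each $k\in\Lambda$ has a number $c_k\in\mathbb C$ with $\operatorname{Re}(\bar c_k\hat u_i(k))>0$ for all $i$. Set
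$$y(t)=y^\circ(t)+\kappa\sum_{k\in\Lambda}2\operatorname{Re}(c_ke^{\mathrm ikt})\,\mathbb 1.$$
By (3), $U(y)=u$ for every $\kappa$. For large $\kappa$, (7) holds. ∎

### 4.2. Realization by linear agents

A *mass–spring–damper agent* is a finite collection of damped oscillators driven by one force, with the sum of their velocities as output:
$$m\ddot q_k+d_k\dot q_k+\kappa_kq_k=u,\qquad y=\sum_k\dot q_k,\qquad m,d_k,\kappa_k>0. \tag{11}$$
It is exponentially stable. Its mechanical energy satisfies
$$\dot V=uy-\sum_kd_k\dot q_k^2\le uy-\Big(\sum_kd_k^{-1}\Big)^{-1}y^2,$$
so it is output strictly passive.

**Proposition 3.** *Let $U$ be continuous and satisfy (3), and let $y^*$ be self-sustaining with frequency set $\Lambda$. There are agents (11), each with $|\Lambda|$ oscillators, for which the loop $u=U(y)$ has a nonconstant $2\pi$-periodic solution that does not reach agreement.*

*Proof.* For $k\in\Lambda$ and $z\in\mathbb C$ with $\operatorname{Re}z>0$, define
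$$R_k(s;z)=\frac{s}{m(s^2+k^2)+s\operatorname{Re}(1/z)-k\operatorname{Im}(1/z)}.$$
Then $R_k(\mathrm ik;z)=z$.

Let $u^*=U(y^*)$ and $z^*_{ik}=\hat y^*_i(k)/\hat u^*_i(k)$. By (7), there is $\varrho>0$ such that the closed discs $D_{ik}$ of radius $\varrho$ around $z^*_{ik}$ lie in the open right half-plane. For large $m$ and all $z\in D=\prod D_{ik}$, the function
$$G_i(s;z)=\sum_{k\in\Lambda}R_k(s;z_{ik})$$
is the transfer function of an agent (11). Bounding the real part of the denominator of $R_k$ gives
$$|R_k(\mathrm il;z_{ik})|\le\frac{|l|}{m|l^2-k^2|-C}\le\frac{C}{m(1+|l|)}\qquad(l\in\mathbb Z,\ l\ne\pm k). \tag{12}$$

Let $B$ be a closed ball around $0$ in the space of continuous $2\pi$-periodic $\mathbb R^n$-valued functions. Take it so small that, for every $e\in B$, the signal $u=U(y^*+e)$ has $\hat u_i(k)\neq0$ and $|\hat y^*_i(k)/\hat u_i(k)-z^*_{ik}|\le\varrho/2$ for all $i$ and $k\in\Lambda$. This choice is independent of $m$. Define a map $(e,z)\mapsto(e',z')$ on $B\times D$ by
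$$e_i'(t)=\sum_{l\notin\pm\Lambda}G_i(\mathrm il;z)\hat u_i(l)e^{\mathrm ilt},\qquad z'_{ik}=\frac{\hat y^*_i(k)}{\hat u_i(k)}-\sum_{k'\in\Lambda\setminus\{k\}}R_{k'}(\mathrm ik;z_{ik'}).$$

The signal $u$ is bounded uniformly over $B$. By (12) and Parseval's identity, the real function $e'$ has Sobolev $H^1$ norm at most $C/m$. Also $|z'_{ik}-z^*_{ik}|\le\varrho/2+C/m$. For large $m$, the map therefore sends $B\times D$ into a compact subset of itself. It is continuous, because the sequences $(G_i(\mathrm il;z))_l$ and $(\hat u_i(l))_l$ depend continuously on $(e,z)$ in $\ell^2$. Schauder's theorem provides a fixed point.

At this point, $y=y^*+e$ and $u=U(y)$ satisfy $\hat y_i(l)=G_i(\mathrm il;z)\hat u_i(l)$ for every integer $l$. Hence the periodic response of agent $i$ to $u_i$ has output exactly $y_i$, and these responses form a solution of the loop. Since $\hat u_i(k)\ne0$ for $k\in\Lambda$, the solution is nonconstant, and by (3) its output leaves $S$. Being periodic, it does not reach agreement. ∎

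### 4.3. The main theorem

We can now solve Problem 1.

**Theorem 1.** *Let $\mathcal G$ be any digraph, and let the controllers be sign-preserving and satisfy Assumption 1. The following are equivalent.*

*i) For all passive agents, every solution is bounded and reaches agreement.*

*ii) For all linear time-invariant passive agents, every solution reaches agreement.*

*iii) $\mathcal G$ is strongly connected, and there is $p>0$ such that $\sum_ip_iy_iU_i(y)\le0$ for all $y$.*

*iv) $\mathcal G$ is strongly connected, and the protocol is quasi-reciprocal.*

*Moreover, under Assumption 1 alone, if $\mathcal G$ is strongly connected and the protocol is not quasi-reciprocal, then some mass–spring–damper agents have a nonconstant periodic solution that does not reach agreement.*

*Proof.* We begin with the last assertion. For an edge $(i,j)$ put $X=Z_i-Z_j$. Differentiating the Gaussian density gives
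$$\frac{d}{ds}\Big|_{s=0}\mathbb E\,\psi_{ij}(s+X)=\frac{\mathbb E[X\psi_{ij}(X)]}{\mathbb E[X^2]}>0.$$
So $-D\bar U(0)$ is an out-Laplacian of $\mathcal G$ with positive weights. Its left kernel is spanned by some $p>0$ with $p^\top\mathbb 1=1$. By Proposition 1, $p^\top U\not\equiv0$. Propositions 2 and 3 now provide the agents and the periodic solution.

ii) ⇒ iv). By the previous paragraph, it suffices to prove strong connectivity. If it fails, some nonempty proper subset of $\mathcal V$ has no outgoing edge. Place integrators there, all starting at $1$, and consider a solution along which they stay at $1$. Place the agent $\dot y=-y+u$ at the other nodes. Agreement would give $y\to\mathbb 1$ and $u\to0$. But $u\to0$ forces the outputs of the other agents to $0$, a contradiction.

iv) ⇒ i). By (6), $V=\sum_ip_iV_i$ satisfies
$$\dot V\le-\tfrac12\sum_{(i,j)\in\mathcal E}p_i\zeta_{ij}\psi_{ij}(\zeta_{ij}).$$
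Thus every solution is bounded and exists for all $t\ge0$, and each $\zeta_{ij}\psi_{ij}(\zeta_{ij})$ is integrable and uniformly continuous in time. By Barbalat's lemma and sign preservation, $\zeta_{ij}\to0$ on every edge. Connectivity gives agreement.

Finally, i) ⇒ ii) is trivial, and iii) ⇔ iv) is Proposition 1. ∎

**Corollary 1.** *Let $\mathcal G$ be strongly connected, and let all edges carry the same sign-preserving controller $\psi$ satisfying Assumption 1. All passive agents reach agreement if and only if either $\psi$ is linear, or $\psi$ is odd and $\mathcal G$ has no one-way edge.*

*Proof.* Suppose (4) holds. On a one-way edge it makes $\psi$ linear. On a two-way edge its even part reads $(p_i+p_j)(\psi(s)+\psi(-s))=0$, so $\psi$ is odd. Conversely, condition b) of Proposition 1 holds with the positive left null vector of the out-Laplacian in the first case, and with $p=\mathbb 1$ in the second. ∎

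Propositions 2 and 3 do not use the edge structure of $U$. They also apply to actuator saturation, even on undirected graphs.

**Corollary 2.** *Let $L_o$ be the out-Laplacian of a strongly connected digraph with $n\ge3$. Let $u=-\operatorname{sat}(L_oy)$, where $\operatorname{sat}$ clips each entry to $[-1,1]$. Then some mass–spring–damper agents have a periodic solution that does not reach agreement.*

*Proof.* Here $D\bar U(0)=-\operatorname{diag}(\beta_i)L_o$, where $\beta_i>0$ is the probability that $|(L_oZ)_i|<1$. Its left kernel is spanned by some $p>0$. The range of $L_o$ is a hyperplane with a positive normal. So $\operatorname{sat}(L_oy)$ takes both values $(1,1,-1,0,\dots,0)^\top$ and $(1,-1,1,0,\dots,0)^\top$. They cannot both be orthogonal to $p$, and Propositions 2 and 3 apply. ∎

The agents (11) are linear, so they are also incrementally passive and equilibrium-independent passive. Adding either property to the hypotheses on the agents does not change the answer in Theorem 1.

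The theorem does depend on relative measurements. Consider $u_i=\sum_{j:(i,j)\in\mathcal E}(\phi(y_j)-\phi(y_i))$ with $\phi$ continuous and increasing. We have $a(\phi(b)-\phi(a))\le\int_a^bs\,d\phi(s)$. Summing with weights satisfying $p^\top L_o=0$ gives $\sum_ip_iy_iu_i\le0$, however nonlinear $\phi$ is.

The theorem also does not rule out results for narrower classes of agents. Examples are agents with a prescribed positive passivity index (Yue and Zelazo, 2025a), and agents that are both identical and incrementally passive (Scardovi et al., 2010). We give no uniform bound on the number of oscillators, and we do not claim that the periodic solution is attracting.

## 5. Dynamic edge controllers

Let $\mathcal X$ be the space of continuous real signals on $\mathbb R$ that vanish for all sufficiently negative times. A *controller* is a causal, time-invariant map $\Pi:\mathcal X\to\mathcal X$ with $\Pi0=0$. It is *passive* if $\int_{-\infty}^T\zeta\,\Pi\zeta\,dt\ge0$ for all $\zeta$ and $T$. We use a uniform version of the fading memory of Boyd and Chua (1985).

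**Definition 4.** A controller has *fading memory* if, for all $B,\epsilon>0$, there are $T,\eta>0$ with the following property. If $\zeta$ and $\zeta'$ are bounded by $B$ on $(-\infty,0]$ and differ by at most $\eta$ on $[-T,0]$, then $|\Pi\zeta(0)-\Pi\zeta'(0)|\le\epsilon$. It has fading memory *up to integral action* if this is required only when the primitives $\int_{-\infty}^t\zeta$ and $\int_{-\infty}^t\zeta'$ satisfy the same two hypotheses.

The first class contains continuous memoryless maps, exponentially stable linear filters, and their sums and cascades. The second also contains $\dot\xi=\zeta$, $\mu=\psi(\xi,\zeta)$ with $\psi$ continuous, and hence proportional–integral controllers and nonlinear springs.

We need two consequences of the definition. First, on any half-line $(-\infty,T]$, the controller is continuous under uniform convergence of inputs that vanish before a common time. Second, an input bounded by $B$, together with its primitive in the second class, gives an output bounded in terms of $B$. To see this, pass from $0$ to $\zeta$ in small equal steps.

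The protocol is now $U_i(y)=-\sum_j\Pi_{ij}(y_i-y_j)$. A *solution* consists of $y\in\mathcal X^n$ and agent states satisfying (1) with $u=U(y)$ for all $t\ge0$. The past of $y$ serves as the initial condition of the controllers. The protocol is *quasi-reciprocal* if, for some $p>0$, the maps $K_{ij}\zeta=p_i\Pi_{ij}\zeta+p_j\Pi_{ji}(-\zeta)$ are linear and satisfy $\sum_{j\ne i}K_{ij}=0$.

**Theorem 2.** *Let $\mathcal G$ be strongly connected. Let each edge carry a nonzero passive controller with fading memory up to integral action.*

*a) If the protocol is not quasi-reciprocal, and in particular if a one-way edge is nonlinear, then some identical smooth lossless agents of order three have a solution with unbounded states. Its output is periodic for $t\ge0$ and does not reach agreement.*

*b) Suppose the controllers have fading memory. Then the agent states are bounded along every solution, for all passive agents, if and only if there are $p>0$ and $\epsilon\ge0$ such that*
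$$\int_{-\infty}^T\sum_ip_iy_iU_i(y)\,dt\le-\epsilon\int_{-\infty}^T|\operatorname{Proj}_{S^\perp}y|^2dt\qquad(y\in\mathcal X^n,\ T\in\mathbb R). \tag{13}$$
*If there is no such pair, the conclusion of a) holds. If (13) holds with $\epsilon>0$, every solution with passive agents reaches agreement.*

*Proof.* If all controllers have fading memory, let $\mathcal D$ be the space of smooth, compactly supported $\mathbb R^n$-valued signals. Otherwise, require also that $\int(y_i-y_j)\,dt=0$ for all $i,j$. For $y\in\mathcal D$, put $W_i(y)=\int y_iU_i(y)\,dt$. We distinguish two cases.

*Case 1: the convex hull of $W(\mathcal D)$ contains a positive vector.* Take rational coefficients and clear denominators. This gives pulses $y^1,\dots,y^J\in\mathcal D$, with repetitions allowed, and $\gamma>0$ such that $\sum_jW_i(y^j)\ge2\gamma$ for every $i$.

Let $y$ vanish for $t\le0$ and then play these pulses cyclically, separated by equal gaps. The edge inputs are bounded independently of the gap length. When integral action is present, so are their primitives, which vanish in the gaps. By Definition 4, long gaps make the response during every pulse uniformly close to the response to that pulse alone. So, with $u=U(y)$, we can arrange that $\int y_iu_i\,dt\ge\gamma$ over each period, for every $i$. As $u$ is bounded, $\int_0^ty_iu_i\,dt$ is bounded below and tends to $+\infty$.

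Let $2\pi/\omega$ be the period. Choose a smooth function $\Phi(\theta,\lambda)$, $2\pi$-periodic in $\theta$, with $\Phi(\omega t,i)=y_i(t)$ for $t\geq0$. Choose a smooth $\chi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. On $(x,\lambda)\in\mathbb C\times\mathbb R$, define the agent with output $h$ by
$$h=\chi(|x|)\,\Phi(\arg x,\lambda),\qquad\dot x=\mathrm i\omega x+\frac{hu}{|x|^2}\,x,\qquad\dot\lambda=0.$$
It is smooth and lossless, with $V=\frac12(|x|^2+\lambda^2)$. For a large constant $R$, the states
$$\lambda_i=i,\qquad x_i(t)=\Big(R+2\int_0^ty_iu_i\,ds\Big)^{1/2}e^{\mathrm i\omega t}$$
satisfy $|x_i|\ge1$ and produce the output $y$. They are unbounded. Since $u\ne0$, the periodic output leaves $S$. This is the conclusion of a).

*Case 2: it contains no positive vector.* Separating it from the open positive orthant gives a nonzero $p\ge0$ with $p^\top W\le0$ on $\mathcal D$. Replace $y$ by $y+s\mathbb 1$, where $s$ is any smooth, compactly supported scalar signal. This adds $\int s\,p^\top U(y)\,dt$, so $p^\top U(y)=0$ on $\mathcal D$.

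Every $y\in\mathcal X^n$ is a uniform limit on $(-\infty,T]$ of elements of $\mathcal D$ that vanish before a common time, since the integrals can be corrected after time $T$. By causality and continuity, $p^\top U=0$ on $\mathcal X^n$. Lemma 2 and continuity show that the $K_{ij}$ are linear, with $\sum_jK_{ij}=0$.

Suppose that $I=\{i:p_i>0\}$ is not all of $\mathcal V$. Taking $y_i=\zeta$ on $I$ and $y_i=0$ elsewhere gives
$$\sum_{i\in I,\ j\notin I}p_i\Pi_{ij}\zeta=0.$$
By strong connectivity, this sum contains an edge $(i,j)$. Multiply by $\zeta$ and integrate. Passivity yields $\int_{-\infty}^T\zeta\,\Pi_{ij}\zeta\,dt=0$ for every $T$. Hence $\Pi_{ij}\zeta(t)=0$ whenever $\zeta(t)\ne0$, and continuity gives $\Pi_{ij}=0$, a contradiction. So $p>0$ and the protocol is quasi-reciprocal. This proves a).

For b), suppose again that Case 2 holds. Approximate $y\in\mathcal X^n$ uniformly on $(-\infty,T]$ by uniformly bounded elements of $\mathcal D$ that vanish after $T+\eta$, and let $\eta\to0$. The responses are uniformly bounded, so $p^\top W\le0$ becomes (13) with $\epsilon=0$. Consequently, if (13) has no solution $(p,\epsilon)$, we are in Case 1.

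Conversely, (13) gives
$$\sum_ip_iV_i(x_i(T))+\epsilon\int_0^T|\operatorname{Proj}_{S^\perp}y|^2dt\le C$$
along any solution, with $C$ independent of $T$. The agent states are bounded, and hence so are $y$, $u$ and, for $t\geq0$, $\dot y$. If $\epsilon>0$, Barbalat's lemma gives agreement. ∎

**Corollary 3.** *Let $\Pi$ be a nonzero passive controller with fading memory. Suppose that, when $\Pi$ is placed on every edge of any directed cycle, all passive agents reach agreement. Then $\Pi\zeta=k\zeta$ for a constant $k>0$.*

*Proof.* Theorem 2a) on the triangle shows that $\Pi$ is linear. By the Riesz representation theorem, $\Pi\zeta(t)=\int\zeta(t-s)\,d\nu(s)$ for a finite real measure $\nu$ on $[0,\infty)$. Let $H(\omega)=\int e^{-\mathrm i\omega s}d\nu(s)$.

By Theorem 2b), (13) holds on the cycle of each length $n\ge3$. Insert signals with $y_l(t)=\cos(\omega t\pm2\pi l/n)$ for $t\ge0$, divide by $T$, and let $T\to\infty$. We obtain $\operatorname{Re}\big(H(\omega)(1-e^{\pm2\pi\mathrm i/n})\big)\ge0$, that is,
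$$|\operatorname{Im}H(\omega)|\le\tan(\pi/n)\operatorname{Re}H(\omega).$$
Letting $n\to\infty$ shows that $H$ is real, so $\nu$ is even. As $\nu$ is supported on $[0,\infty)$, it is a point mass at $0$. Its mass is positive because $\Pi$ is passive and nonzero. ∎

## 6. Case study: the directed triangle

Consider the balanced digraph with edges $(1,2),(2,3),(3,1)$, and put the strictly increasing odd controller $\psi(s)=s+s^3$ on every edge. Here a single resonant pair is enough. Take $f(t)=2\cos t-2\sin3t$ and
$$y=(s+f,\ s,\ s-f)^\top,\qquad s(t)=2\operatorname{Re}\big[(-39+125\mathrm i)e^{\mathrm it}+(298-31\mathrm i)e^{3\mathrm it}\big].$$
Then $u_1=u_2=-f-f^3$ and $u_3=2f+8f^3$. Expanding (8) gives $\widehat{f^3}(1)=9+3\mathrm i$ and $\widehat{f^3}(3)=1+9\mathrm i$. The quantities in (7) are as follows.

| $k$ | agent $i$ | $\hat y_i(k)$ | $\hat u_i(k)$ | $\operatorname{Re}(\overline{\hat y_i}\,\hat u_i)$ |
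|---|---|---|---|---|
| 1 | 1 | $-38+125\mathrm i$ | $-10-3\mathrm i$ | 5 |
| 1 | 2 | $-39+125\mathrm i$ | $-10-3\mathrm i$ | 15 |
| 1 | 3 | $-40+125\mathrm i$ | $74+24\mathrm i$ | 40 |
| 3 | 1 | $298-30\mathrm i$ | $-1-10\mathrm i$ | 2 |
| 3 | 2 | $298-31\mathrm i$ | $-1-10\mathrm i$ | 12 |
| 3 | 3 | $298-32\mathrm i$ | $8+74\mathrm i$ | 16 |

All six powers are positive. By Proposition 3, three stable, passive, fourth-order linear agents have a periodic solution that does not reach agreement. By Corollary 1, the same agents always reach agreement if the cubic term is removed, or if the three reverse edges are added.

Theorem 1 also applies to the five-node example of Yue and Zelazo (2025a) with the controller $\frac43\max(\zeta,0)$. This controller satisfies Assumption 1, and every edge of that digraph is one-way. Some output strictly passive linear agents therefore oscillate on it. A lower bound on the agents' passivity indices, as imposed in that paper, cannot be dropped.

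## 7. Concluding remarks

We characterized the continuous, sign-preserving memoryless edge controllers of polynomial growth that bring all passive agents to agreement over a digraph. Their nonlinear part must be undirected after a rescaling of the inputs, and linear agents already force this. Balance of the digraph does not relax the condition. On strongly connected digraphs, the same structure is necessary for passive dynamic controllers with fading memory up to integral action. It remains open whether linear agents alone force dynamic controllers on one-way edges to be linear, and whether the linear counterexamples can be chosen with a bounded order or an attracting periodic orbit.
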